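\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\xb}{\bar{\bs{x}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ah}{\hat a}
\newcommand{\ch}{\hat c}
\newcommand{\pto}{\xrightarrow{P}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the power properties of the weighted\\[3pt]
average of Hotelling's and Dempster's statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\it Hyodo and Nishiyama (2014) tested a high-dimensional normal mean with a weighted average of
Hotelling's $T^2$ statistic and Dempster's statistic. They found the weight of greatest local
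asymptotic power when the two tests are equally powerful, and ranked the three tests under general
local alternatives. We give a short, self-contained proof of these results under weaker conditions
on the covariance matrix. Once both statistics are standardized, the proposed weight is exactly one
half. Its optimality reduces to $t(1-t)\le 1/4$, and the ranking reduces to one subtraction.
The limit distribution comes from projecting one vector of independent variables on two unit vectors.}
\end{quote}

\section{Introduction}

Suppose that $\bs x_1,\dots,\bs x_N$ are independent $\mathcal N_p(\bmu,\Sigma)$ vectors, where
$\Sigma$ is positive definite and $p<n=N-1$. The problem is to test
\[
H_0:\bmu=\bmu_0\quad\text{vs.}\quad H_1:\bmu\ne\bmu_0
\]
at level $\alpha\in(0,1)$. With $\xb$ the sample mean and $S$ the unbiased sample covariance matrix,
the statistics of Hotelling and of Dempster (1958, 1960) are
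\[
T^2=N(\xb-\bmu_0)'S^{-1}(\xb-\bmu_0),\qquad D_n=\frac{N\|\xb-\bmu_0\|^2}{\tr S}.
\]
Put $\ch=p/n$ and $a_i=\tr\Sigma^i/p$. The usual estimators of $a_1,a_2,a_3$ are
\begin{gather*}
\ah_1=\frac{\tr S}{p},\qquad
\ah_2=\frac{n^2}{p(n+2)(n-1)}\Bigl\{\tr S^2-\frac{(\tr S)^2}{n}\Bigr\},\\
\ah_3=\frac{n^2\{n^2\tr S^3-3n\tr S^2\tr S+2(\tr S)^3\}}{p(n+4)(n+2)(n-1)(n-2)}.
\end{gather*}
Since $(\tr S)^2\le p\tr S^2$, we have $\ah_2>0$ almost surely. Hotelling's test rejects when $T^2$
exceeds its exact null quantile. Dempster's test, in the form of Fujikoshi et al.\ (2004), rejects when
$\sqrt n(D_n-1)/\sqrt{2\ah_2/(\ch\ah_1^2)}\ge z(\alpha)=\Phi^{-1}(1-\alpha)$.

Let $\Delta^2=(\bmu-\bmu_0)'\Sigma^{-1}(\bmu-\bmu_0)$ and $\Delta_I^2=\|\bmu-\bmu_0\|^2$, and let
$\lambda_{\max}$ be the largest eigenvalue of $\Sigma$. By local asymptotic power we mean the limit
of the rejection probability under the conditions
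\begin{itemize}
\item[(A1)] $n,p\to\infty$ and $p/n\to c\in(0,1)$;
\item[(A2)] $a_i\to\bar a_i\in(0,\infty)$ for $i=1,2$, and $\lambda_{\max}=o(\sqrt p)$;
\item[(A3)] $\sqrt n\Delta^2$ and $\sqrt n\Delta_I^2$ have limits in $(0,\infty)$.
\end{itemize}

Bai and Saranadasa (1996) obtained the asymptotic powers of both tests in the two-sample problem.
Neither test is always the better one. Hyodo and Nishiyama (2014), cited below as HN, therefore studied
the class $\mathcal T=\{T(\rho):0\le\rho\le1\}$, where
\[
T(\rho)=\rho\sqrt n\Bigl(\frac{T^2}{n}-\frac{p}{N-p}\Bigr)+(1-\rho)\sqrt n(D_n-1).
\]
The test with weight $\rho$ rejects when $T(\rho)/\hat\sigma(\rho)\ge z(\alpha)$, where
\[
\hat\sigma^2(\rho)=\rho^2\frac{2\ch}{(1-\ch)^3}+(1-\rho)^2\frac{2\ah_2}{\ch\ah_1^2}
+\frac{4\rho(1-\rho)}{1-\ch}.
\]
The HN test uses the weight $\hat\rho^*=\rho^*(\ch,\ah_1,\ah_2)$, where
\[
\rho^*(c,a_1,a_2)=\Bigl(1+\frac{a_1c\sqrt{a_2(1-c)}}{a_2(1-c)^2}\Bigr)^{-1}.
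\]
Its critical point is either $z(\alpha)$ or the Cornish--Fisher point in their equation (2.8). The latter
has the form
\begin{equation}\label{cf}
\hat x(\alpha)=z(\alpha)+n^{-1/2}\{A(\ch,\ah_1,\ah_2)+B(\ch,\ah_1,\ah_2)\,\ah_3\}
\end{equation}
with $A$ and $B$ continuous on $(0,1)\times(0,\infty)^2$. Our results hold for any such $A$ and $B$.

The main result of HN, their Propositions 2.1 and 2.3, has two parts. First, the weight $\rho^*$ is
optimal in $\mathcal T$ when Hotelling's and Dempster's tests have the same local asymptotic power.
Second, the HN test is the best of the three on an explicit interval of values of $\Delta^2/\Delta_I^2$,
and the second best elsewhere. Their proof expands both statistics stochastically and quotes convergence
rates for the $\ah_i$. It then differentiates the asymptotic mean of the standardized statistic twice
in $\rho$, and compares the powers through two chains of inequalities.

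We prove both parts from a change of scale that makes the problem symmetric in the two statistics.
No Taylor expansion, differentiation or quoted rate is needed. The hypotheses are also weaker. HN assume
that $a_1,\dots,a_6$ have positive finite limits, which implies (A2) because
$\lambda_{\max}\le(pa_3)^{1/3}$. They also add to (A3) a condition on
$(\bmu-\bmu_0)'\Sigma(\bmu-\bmu_0)$. Their Edgeworth expansion under $H_0$ (their Proposition 2.2) is a
separate result, which we neither use nor reprove.

The ingredients are classical. The normalized sum of two standardized statistics, with which we identify
the HN statistic, is the maximin efficiency robust combination of Gastwirth (1966); see Bose and Slud
(1995) for a review. Like HN, we use the chi-square representation of $T^2$ and Lyapunov's theorem.
The consistency of $\ah_2$ goes back to Bai and Saranadasa (1996). We reprove it by the orthogonality
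argument familiar from $U$-statistics (Hoeffding, 1948).

Section 2 describes the change of scale and states the results. Section 3 evaluates them in an example,
and Section 4 concludes. The proofs are collected in the appendix.

\section{The standardized form of the statistic and its asymptotic power}

Define
\[
s_1=\sqrt{\frac{2c}{(1-c)^3}},\qquad s_2=\sqrt{\frac{2\bar a_2}{c\bar a_1^2}},\qquad
r=\bar a_1\sqrt{\frac{1-c}{\bar a_2}}.
\]
Since $a_1^2\le a_2$, we have $0<r<1$. Let $\hat s_1,\hat s_2,\hat r$ be the same expressions in
$\ch,\ah_1,\ah_2$, and standardize the two statistics as
\[
Z_1=\frac{\sqrt n}{\hat s_1}\Bigl(\frac{T^2}{n}-\frac{p}{N-p}\Bigr),\qquad
Z_2=\frac{\sqrt n}{\hat s_2}(D_n-1).
\]
Then $T(\rho)=\gamma_1Z_1+\gamma_2Z_2$ with $\gamma_1=\rho\hat s_1$ and $\gamma_2=(1-\rho)\hat s_2$.
Also $\hat\sigma^2(\rho)=\gamma_1^2+\gamma_2^2+2\hat r\gamma_1\gamma_2$, because
$\hat r\hat s_1\hat s_2=2/(1-\ch)$. Dividing through by $\gamma_1+\gamma_2$ gives
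\begin{equation}\label{key}
\frac{T(\rho)}{\hat\sigma(\rho)}
=\frac{\hat tZ_1+(1-\hat t)Z_2}{\sqrt{1-2(1-\hat r)\,\hat t(1-\hat t)}},\qquad
\hat t=\frac{\rho\hat s_1}{\rho\hat s_1+(1-\rho)\hat s_2}.
\end{equation}
In this notation $\hat\rho^*=(1+\hat s_1/\hat s_2)^{-1}$, which corresponds to $\hat t=1/2$.
Thus the HN statistic is exactly $(Z_1+Z_2)/\sqrt{2+2\hat r}$.

Two lemmas allow us to pass to the limit in \eqref{key}.

\begin{lem}\label{est}
Under {\rm(A1)} and {\rm(A2)}, we have $\ah_1\pto\bar a_1$, $\ah_2\pto\bar a_2$ and
$\hat x(\alpha)\pto z(\alpha)$.
\end{lem}
\noindent{\bf(Proof)} Given in Appendix A.2.

\begin{lem}\label{clt}
Suppose that {\rm(A1)} and {\rm(A2)} hold, together with either {\rm(A3)} or $H_0$. Then
\[
\begin{pmatrix}Z_1\\Z_2\end{pmatrix}\xrightarrow{d}
\mathcal N_2\left(\begin{pmatrix}m_1\\m_2\end{pmatrix},\begin{pmatrix}1&r\\r&1\end{pmatrix}\right),
\quad m_1=\lim\frac{\sqrt{n(1-c)}\,\Delta^2}{\sqrt{2c}},\quad
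m_2=\lim\frac{\sqrt n\,\Delta_I^2}{\sqrt{2ca_2}}.
\]
\end{lem}
\noindent{\bf(Proof)} Given in Appendix A.3.

\medskip
Take weights $\rho_n\in[0,1]$ and critical points $k_n$, possibly random, with $\rho_n\pto\rho$ for a
constant $\rho$ and $k_n\pto z(\alpha)$. Put
\[
t=\frac{\rho s_1}{\rho s_1+(1-\rho)s_2},\qquad
m(t)=\frac{tm_1+(1-t)m_2}{\sqrt{1-2(1-r)\,t(1-t)}}.
\]
By \eqref{key}, the two lemmas and Slutsky's theorem,
$T(\rho_n)/\hat\sigma(\rho_n)\xrightarrow{d}\mathcal N(m(t),1)$. Hence
\begin{equation}\label{power}
\Pr\Bigl(\frac{T(\rho_n)}{\hat\sigma(\rho_n)}\ge k_n\Bigr)\to\Phi\bigl(m(t)-z(\alpha)\bigr).
\end{equation}
Under $H_0$ this limit is $\alpha$.

Formula \eqref{power} covers all three tests. Dempster's test is the case $t=0$. The HN test, with either
critical point, is the case $t=1/2$. Hotelling's test is the case $t=1$: it compares $Z_1$ with the exact
upper $\alpha$ point of its null distribution, and this point tends to $z(\alpha)$ by Lemma~\ref{clt}
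under $H_0$. We denote the three local asymptotic powers by $\beta_D$, $\beta^*$ and $\beta_H$,
respectively. Finally,
\begin{equation}\label{ratio}
\frac{m_1}{m_2}=\lim\sqrt{(1-c)a_2}\,\frac{\Delta^2}{\Delta_I^2}
\end{equation}
under (A3), so $m_1=m_2$ on the parameter set considered by HN,
\[
\Omega_0=\bigl\{(\bmu,\Sigma):\Delta^2/\Delta_I^2=1/\sqrt{(1-c)a_2}\bigr\}.
\]

\begin{prp}\label{opt}
Suppose that {\rm(A1)}--{\rm(A3)} hold and that $(\bmu,\Sigma)\in\Omega_0$, or more generally that
$m_1=m_2$. Then $\rho^*(c,\bar a_1,\bar a_2)$ is the unique weight maximizing the local asymptotic power
in $\mathcal T$, and the maximum is
\begin{equation}\label{max}
\lim\Phi\left(\frac{\sqrt{n(1-c)}\,\Delta^2}{\sqrt{c\,\bigl(1+a_1\sqrt{(1-c)/a_2}\bigr)}}-z(\alpha)\right).
\end{equation}
It is also attained with the weights $\rho^*(c,a_1,a_2)$ and $\hat\rho^*$, and with either critical
point $z(\alpha)$ or $\hat x(\alpha)$.
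\end{prp}
\noindent{\bf(Proof)} Given in Appendix A.4.

\medskip
The next result drops the restriction to $\Omega_0$.

\begin{prp}\label{rank}
Suppose that {\rm(A1)}--{\rm(A3)} hold, and put $\kappa=\sqrt{2+2r}-1\in(0,1)$. With either critical
point, the HN test always satisfies $\beta^*>\min(\beta_H,\beta_D)$. Moreover,
$\beta^*\ge\max(\beta_H,\beta_D)$ if and only if
\[
{\rm(C1)}\qquad \lim\frac{\Delta^2}{\Delta_I^2}\in
\left[\frac{\kappa}{\sqrt{\bar a_2(1-c)}},\ \frac{\kappa^{-1}}{\sqrt{\bar a_2(1-c)}}\right],
\]
with equality exactly at the endpoints. When {\rm(C1)} fails, the HN test is therefore strictly second
among the three.
\end{prp}
\noindent{\bf(Proof)} Given in Appendix A.5.

\medskip
HN write (C1) without limits. If their version holds along the sequence, then ours holds. If it fails
along the sequence, the limit is not interior to the interval, and so
$\min(\beta_H,\beta_D)<\beta^*\le\max(\beta_H,\beta_D)$. Both readings are thus covered.

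In two places we follow the appendix of HN, because their main text has misprints. The factor $N$ in
$D_n$ appears in their Appendix A.2 but not in their Section 1. The value \eqref{max} is the one reached
in their Appendix A.3, whereas the display in their Proposition 2.1 omits $-z(\alpha)$ and misplaces a
factor $\sqrt{1-c}$.

\section{Numerical illustration}

Take $c=3/4$ and $\Sigma=\diag(\theta,1,\dots,1)$. Let $\bmu-\bmu_0$ lie on the first axis, with
$\Delta_I^2=(3/2)^{3/2}n^{-1/2}$. Then $r=1/2$, $\kappa=\sqrt3-1$, $m_1=3/(4\theta)$ and $m_2=3/2$.
The optimal weight is $1/7$, which merely compensates for the ratio of scales $s_1/s_2=6$.
Table 1 lists the limits \eqref{power}; no simulation is involved. The HN test is first at $\theta=1/2$,
where $m_1=m_2$, and second in the other two cases.

\begin{center}
Table 1. Local asymptotic powers at $\alpha=0.05$ (largest in bold)\\[6pt]
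\begin{tabular}{cccc}
\hline
$\theta$ & $1$ & $1/2$ & $1/4$\\
\hline
$\beta_H$ & 0.185 & 0.442 & {\bf 0.912}\\
$\beta_D$ & {\bf 0.442} & 0.442 & 0.442\\
$\beta^*$ & 0.365 & {\bf 0.535} & 0.830\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

The HN statistic gives equal weight to the standardized statistics of Hotelling and Dempster. When these
have the same limiting mean, every weighted average has that mean, and the midpoint has the smallest
variance. In general the midpoint has the average of the two means and a variance below one, so it always
improves on the weaker test. These two facts account for the optimal weight and for the stability of
the HN test.

\section*{Appendix A.}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1.\quad Preliminaries}

After a translation and a rotation, which change none of the statistics, we may take $\bmu_0=\bs0$ and
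$\Sigma=\diag(\lambda_1,\dots,\lambda_p)$. Put $\bs\tau=\Sigma^{-1/2}\bmu$ and $q=N-p$. The standard
decomposition of a normal sample gives
\[
\sqrt N\xb=\Sigma^{1/2}\bs y,\quad \bs y=\bs u+\sqrt N\bs\tau,\qquad
S=\Sigma^{1/2}W\Sigma^{1/2},\quad W=(w_{jk}),\quad w_{jk}=\bs g_j'\bs g_k/n,
\]
where $\bs u\sim\mathcal N_p(\bs0,I_p)$ and $\bs g_1,\dots,\bs g_p\sim\mathcal N_n(\bs0,I_n)$ are
independent. In particular, $\tr S=\sum_j\lambda_jw_{jj}$ satisfies
\begin{equation}\label{trS}
\E[\tr S]=pa_1,\qquad \mathrm{Var}(\tr S)=2pa_2/n.
\end{equation}
We also use the classical representation (Muirhead, 1982, Section 3.2)
\begin{equation}\label{hot}
T^2/n=\bs y'\bs y/V,\qquad V\sim\chi^2_q\ \text{ independent of }\bs u.
\end{equation}
To see it, define $V=n\bs y'\bs y/(\bs y'W^{-1}\bs y)$ and condition on $\bs y$. The law of $W$ is
rotation invariant, so we may replace $\bs y$ by the first coordinate vector. Then $V$ is the squared
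distance from $\bs g_1$ to the span of $\bs g_2,\dots,\bs g_p$, which is $\chi^2_{n-p+1}$.

\subsection*{A.2.\quad Proof of Lemma \ref{est}}

The claim for $\ah_1$ follows from \eqref{trS}. For $\ah_2$, write
\[
\tr S^2-\frac{(\tr S)^2}{n}=\sum_j\lambda_j^2h_{jj}+2\sum_{j<k}\lambda_j\lambda_kh_{jk},\qquad
h_{jk}=w_{jk}^2-\frac{w_{jj}w_{kk}}{n}.
\]
The variables $h_{jj}=(1-1/n)w_{jj}^2$ are identically distributed. They tend to $1$ in $L^1$, since
$w_{jj}\to1$ in $L^2$. Hence the first sum is $(1+o_p(1))\tr\Sigma^2$.

For $j\ne k$, the conditional law of $w_{jk}$ given $\bs g_j$ is $\mathcal N(0,w_{jj}/n)$. Therefore
$\E[h_{jk}\mid\bs g_j]=0$, and likewise $\E[h_{jk}\mid\bs g_k]=0$. The terms of the second sum are thus
centered and uncorrelated. Also $\E[h_{jk}^2]\le\E[w_{jk}^4]+(\E[w_{jj}^2])^2/n^2=O(n^{-2})$, so the second
sum is $O_p(\tr\Sigma^2/n)$. It follows that $\ah_2/a_2\pto1$.

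By \eqref{cf}, it remains to show that $\ah_3=o_p(\sqrt n)$. For distinct $j,k,l$ we have
\[
\E[w_{jj}^3]=O(1),\qquad \E[w_{jj}w_{jk}^2]=\E[w_{jj}^2]/n=O(n^{-1}),\qquad
\E[w_{jk}w_{kl}w_{lj}]=n^{-2}.
\]
Summing over the indices of $\tr S^3=\sum_{j,k,l}\lambda_j\lambda_k\lambda_lw_{jk}w_{kl}w_{lj}$ and using
$a_3\le\lambda_{\max}a_2$, we get
\[
\E[\tr S^3/p]=O(a_3+a_1a_2+a_1^3)=o(\sqrt n).
\]
By the first two claims, $\tr S/p$ and $\tr S^2/p$ are $O_p(1)$, so
$\ah_3=(1+o(1))\tr S^3/p+O_p(1)$. Markov's inequality completes the proof. \hfill$\square$

\subsection*{A.3.\quad Proof of Lemma \ref{clt}}

In \eqref{hot}, write $V=\bs v'\bs v$ with $\bs v\sim\mathcal N_q(\bs0,I_q)$ independent of $\bs u$.
(Take $\bs v$ to be $\sqrt V$ times a uniform unit vector independent of the data.) The vector
\[
\bs\xi=2^{-1/2}(u_1^2-1,\dots,u_p^2-1,\ v_1^2-1,\dots,v_q^2-1)'\in\mathbb R^N
\]
has independent coordinates, each a standardized $\chi_1^2$ variable. With the same blocks of lengths
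$p$ and $q$, put
\[
\bs e_1=\sqrt{\frac{pq}{N}}\Bigl(\frac1p,\dots,\frac1p,-\frac1q,\dots,-\frac1q\Bigr)',\qquad
\bs e_2=\frac{(\lambda_1,\dots,\lambda_p,0,\dots,0)'}{\sqrt{pa_2}}.
\]
These are unit vectors with $\bs e_1'\bs e_2=a_1\sqrt{q/(Na_2)}\to r$, and their coordinates tend to zero
uniformly by (A1) and (A2). Fix $(d_1,d_2)\ne(0,0)$ and let $\bs b=d_1\bs e_1+d_2\bs e_2$. Then
$\|\bs b\|^2\to d_1^2+d_2^2+2rd_1d_2>0$ and $\sum_i|b_i|^3\le\|\bs b\|^2\max_i|b_i|\to0$, so Lyapunov's
theorem applies to $\bs b'\bs\xi$. By the Cram\'er--Wold device, $(\bs e_1'\bs\xi,\bs e_2'\bs\xi)$ has a
centered normal limit with unit variances and correlation $r$.

Now substitute $\bs y=\bs u+\sqrt N\bs\tau$ into
\[
\frac{T^2}{n}-\frac pq=\frac pV\Bigl(\frac{\bs y'\bs y}{p}-\frac Vq\Bigr),\qquad
D_n-1=\frac{\bs y'\Sigma\bs y-\tr S}{p\ah_1}.
\]
This gives the exact identities
\begin{align*}
Z_1&=\frac{n-p}{V}\sqrt{\frac{N(n-p)}{nq}}
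\left\{\bs e_1'\bs\xi+\sqrt{\frac{Nq}{2p}}\,\Delta^2+\sqrt{\frac{2q}{p}}\,\bs\tau'\bs u\right\},\\
Z_2&=\sqrt{\frac{a_2}{\ah_2}}
\left\{\bs e_2'\bs\xi+\frac{N\Delta_I^2}{\sqrt{2pa_2}}
+\frac{2\sqrt N\bs\tau'\Sigma\bs u-(\tr S-pa_1)}{\sqrt{2pa_2}}\right\}.
\end{align*}
The factors before the braces tend to $1$ in probability, by $V/q\pto1$ and Lemma~\ref{est}. The middle
terms tend to $m_1$ and $m_2$. The last terms are centered and, by \eqref{trS}, have variances
\[
\frac{2q\Delta^2}{p}\qquad\text{and}\qquad\frac{2N\bmu'\Sigma\bmu}{pa_2}+\frac1n.
\]
Both tend to zero, since $\Delta^2\to0$ and $\bmu'\Sigma\bmu\le\lambda_{\max}\Delta_I^2\to0$.
Slutsky's theorem gives the lemma. \hfill$\square$

\subsection*{A.4.\quad Proof of Proposition \ref{opt}}

When $m_1=m_2>0$, the inequalities $r<1$ and $t(1-t)\le1/4$ give
\[
m(t)=\frac{m_1}{\sqrt{1-2(1-r)\,t(1-t)}}\le m_1\sqrt{\frac{2}{1+r}}.
\]
Equality holds exactly at $t=1/2$, that is, at $\rho=(1+s_1/s_2)^{-1}=\rho^*(c,\bar a_1,\bar a_2)$.
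Inserting this value of $m(t)$ in \eqref{power} yields \eqref{max}. By Lemma~\ref{est}, formula
\eqref{power} gives the same limit for the other weights and critical point. \hfill$\square$

\subsection*{A.5.\quad Proof of Proposition \ref{rank}}

By \eqref{power}, the powers $\beta_H,\beta_D,\beta^*$ are ordered as $m_1$, $m_2$ and
$m^*=m(1/2)=(m_1+m_2)/(1+\kappa)$. Since $\kappa<1$ and $m_1,m_2>0$, we have
$m^*>(m_1+m_2)/2\ge\min(m_1,m_2)$. Furthermore,
\[
m^*-\max(m_1,m_2)=\frac{\min(m_1,m_2)-\kappa\max(m_1,m_2)}{1+\kappa}.
\]
This is nonnegative exactly when $\kappa\le m_1/m_2\le\kappa^{-1}$, and zero exactly at the endpoints.
By \eqref{ratio}, that condition is (C1). \hfill$\square$

\begin{thebibliography}{9}
\bibitem{BS} Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample
problem. {\it Statist. Sinica}, {\bf 6}, 311--329.
\bibitem{BoS} Bose, S. and Slud, E. (1995). Maximin efficiency-robust tests and some extensions.
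{\it J. Statist. Plann. Inference}, {\bf 46}, 105--121.
\bibitem{D58} Dempster, A. P. (1958). A high dimensional two sample significance test.
{\it Ann. Math. Statist.}, {\bf 29}, 995--1010.
\bibitem{D60} Dempster, A. P. (1960). A significance test for the separation of two highly multivariate
small samples. {\it Biometrics}, {\bf 16}, 41--50.
\bibitem{FHW} Fujikoshi, Y., Himeno, T. and Wakaki, H. (2004). Asymptotic results of a high dimensional
MANOVA test and power comparison when the dimension is large compared to the sample size.
{\it J. Japan Statist. Soc.}, {\bf 34}, 19--26.
\bibitem{G} Gastwirth, J. L. (1966). On robust procedures. {\it J. Amer. Statist. Assoc.}, {\bf 61},
929--948.
\bibitem{H} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution.
{\it Ann. Math. Statist.}, {\bf 19}, 293--325.
\bibitem{HN} Hyodo, M. and Nishiyama, T. (2014). A one-sample location test based on weighted averaging
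of two test statistics in high-dimensional data. arXiv:1405.2370.
\bibitem{M} Muirhead, R. J. (1982). {\it Aspects of Multivariate Statistical Theory}. Wiley, New York.
\end{thebibliography}

\end{document}
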